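# How much can essential players be paid? Concealment-proof allocations in Production-Inventory games

Claude

*Autonomous unpublished manuscript*

## Abstract

The Omega point of Guardiola et al. (2020) makes the fans in a Production-Inventory game compensate the essential players whose technology they use. We observe that it can reward a player for concealing part of that technology. We then ask how much a core-selecting rule can pay if concealment must never be profitable. Compensation is measured on one unit of demand in one period, as a fraction of the largest total that the core of that one-unit problem allows.

Suppose that there are $k$ essential players and that the fan is a *customer*, meaning that each of his unit costs is matched or beaten by two other players. We prove that the best fraction a rule can guarantee is exactly $k/\lfloor (k+1)^2/4\rfloor$. For arbitrary fans it is exactly $1/k$. One new core-allocation, the Overlap point, attains both values, and it equals the Omega point whenever no period has more than one essential player. In terms of the total number $n$ of players, the best guarantee for customers is $n^{-1+o(1)}$. The planning horizon is unrestricted throughout.

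## 1 Introduction

In the Production-Inventory games (PI-games) of Guardiola et al. (2009), cooperating firms share their production, holding and backlogging technologies. The Owen point, characterized in Guardiola et al. (2008), charges every unit of demand at its minimum cost, so it pays nothing for technology. For that reason Guardiola et al. (2020, 2021) proposed the Omega point. Under it, the sole essential player of a period collects the whole cost reduction that he brings to his fans, while periods with several essential players generate no compensation. The Quid Pro Quo (QPQ) allocations are the convex combinations of the two points.

Once technology is paid for, a firm has reason to choose which part of it to disclose. Immunity to such behavior is a form of coalitional monotonicity, which is incompatible with core selection on general games (Young 1985). Yokoo et al. (2005) study the hiding of skills in coalitional games, and Bosshard et al. (2018) study a different monotonicity property of payments in core-selecting auctions. The closest positive result is the serial rule of Arin and Feltkamp (2012), a monotonic core selection for games with a veto player. In PI-games existence is not the difficulty, since the Owen point never rewards concealment. The question, which to our knowledge has not been considered, is *how much* can be paid.

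In this paper we answer it for one unit of demand in one period, with no restriction on the horizon. If the fan is a customer and there are $k$ essential players, the best guaranteed fraction of the largest stable compensation is
$$
\gamma_k:=\frac{k}{\lfloor (k+1)^2/4\rfloor}=1,\ 1,\ \tfrac34,\ \tfrac23,\ \tfrac59,\ \tfrac12,\ \dots
$$
Thus full compensation can always be paid to two essential players, but not to three. Serial sharing guarantees only $1/k$, whereas $\gamma_k\sim4/k$.

Our rule applies the minimal overlap rule of O'Neill (1982) to each core constraint separately. It then gives each player his smallest award, as in the safe algorithm of Papadimitriou and Yannakakis (1993). The matching bound adapts the averaging argument of Immorlica et al. (2008) for cross-monotonic cost sharing in set cover games. That argument uses about $k^2/4$ players, so for $n$ players it gives only $O(n^{-1/2})$. A second construction, based on polynomials over a finite field, gives the correct exponent $-1$.

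Section 2 collects the preliminary concepts. Section 3 shows that the Omega point can be manipulated and states the problem. Section 4 introduces the Overlap point, and Section 5 proves that its guarantee for customers is optimal. Section 6 shows that the best guarantee falls to $1/k$ if the fan is arbitrary or if population monotonicity is required.

## 2 Preliminaries

For a vector $x$ we write $x_S=\sum_{i\in S}x_i$, and $a^+=\max\{a,0\}$. The core of a cost game $(N,c)$ consists of the $x\in\mathbb R^N$ with $x_N=c(N)$ and $x_S\le c(S)$ for all $S\subseteq N$.

A population monotonic allocation scheme, or PMAS (Sprumont 1990), is a family of vectors $x^S\in\mathbb R^S$ with $x^S_S=c(S)$ and $x^S_i\ge x^R_i$ whenever $i\in S\subseteq R$. Each $x^S$ then lies in the core of the subgame on $S$. We say that $x^N$ is *reached through* the PMAS.

A PI-situation $(N,D,\Re)$ has $n=|N|$ players and $T$ periods. In period $t$, player $i$ has an integer demand $d^i_t\ge0$ and unit production, holding and backlogging costs $p^i_t,h^i_t,b^i_t\ge0$. His costs form row $i$ of $\Re$. A coalition $S$ operates with $p^S_t=\min_{i\in S}p^i_t$, and likewise with $h^S_t$ and $b^S_t$. Its cost of serving one unit in period $t$ is
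$$
y^*_t(S)=\min\Big\{\min_{a\le t}\Big(p^S_a+\sum_{e=a}^{t-1}h^S_e\Big),\ \min_{a>t}\Big(p^S_a+\sum_{e=t}^{a-1}b^S_e\Big)\Big\}.
$$
This quantity is nonincreasing in $S$ and nondecreasing in $\Re$. The PI-game is $c(S)=\sum_t\sum_{j\in S}d^j_t\,y^*_t(S)$ (Guardiola et al. 2009), and the Owen point is $o_j=\sum_t d^j_t\,y^*_t(N)$.

Player $i$ is essential in period $t$ if some other player has demand in that period and $y^*_t(N\setminus\{i\})>y^*_t(N)$. These players form the set $\mathcal E^t$, and $\mathcal E=\bigcup_t\mathcal E^t$.

The Omega point $\omega$ is obtained from $o$ by the following transfers. Whenever $\mathcal E^t=\{i\}$, each $j\neq i$ pays $d^j_t\big(y^*_t(N\setminus\{i\})-y^*_t(N)\big)$ to $i$. The QPQ allocations are $\lambda\omega+(1-\lambda)o$ with $\lambda\in[0,1]$.

## 3 Concealment and the Omega point

A *rule* $\varphi$ assigns a vector in $\mathbb R^N$ to each PI-situation. It is *stable* if that vector always lies in the core. We do not assume anonymity, continuity or additivity.

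**Definition 3.1 (concealment).** A matrix $\Re'$ is a *concealment* by player $i$ if it arises from $\Re$ by raising entries of row $i$. A rule is *concealment-proof* if $\varphi_i(N,D,\Re)\le\varphi_i(N,D,\Re')$ for every situation, every $i$ and every such $\Re'$.

**Example 3.2.** Take three players and two periods.

| | Demand | Production | Inventory | Backlogging |
|---|---|---|---|---|
| P1 | 0, 0 | 0, 2 | 5 | 5 |
| P2 | 0, 0 | 5, 4 | 0 | 5 |
| P3 | 0, 1 | 5, 5 | 5 | 5 |

Here $c(N)=0$, $c(\{1,3\})=2$, $c(\{2,3\})=4$ and $c(\{3\})=5$. Players 1 and 2 are both essential in period 2, so $\omega=o=(0,0,0)$.

If player 1 declares $p^1_1=5$, the total cost rises to 2 and he becomes the only essential player. Then $o=(0,0,2)$ and $\omega=(-2,0,4)$. Hence no QPQ rule with $\lambda>0$ is concealment-proof.

To measure compensation, call a situation *elementary* if its only nonzero demand is $d^j_t=1$, and call $j$ its *fan*. Every PI-game decomposes into elementary games as $c=\sum_{j,t}d^j_t\,c^{jt}$. In an elementary situation we write
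$$
V=N\setminus\{j\},\qquad y=y^*_t,\qquad g(K)=y(N\setminus K)-y(N)\quad(K\subseteq V),\qquad m_i=g(\{i\}).
$$
The function $g$ is nondecreasing, and $\mathcal E=\{i\in V:m_i>0\}$. We put $k=|\mathcal E|$.

**Lemma 3.3.** *The core of an elementary game consists of the vectors with $x_i=-r_i$ for $i\in V$ and $x_j=y(N)+r_V$, where $r$ belongs to*
$$
P=\{r\in\mathbb R^V_+ : r_K\le g(K)\text{ for all }K\subseteq V\}.
$$

**Proof.** Efficiency determines $x_j$. Coalitions without $j$ have cost zero, so their constraints amount to $r\ge0$. The constraint of $N\setminus K$ reads $y(N)+r_K\le y(N\setminus K)$. ∎

We call $r_i$ the *royalty* of player $i$. The largest stable compensation is $M=\max_{r\in P}r_V$.

**Definition 3.4 (guarantee).** A stable rule *guarantees* $\gamma$ on a class of elementary situations if its royalties satisfy $r_V\ge\gamma M$ throughout that class.

The answer will depend on whether the fan has scarce technology of his own.

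**Definition 3.5 (customer).** Player $j$ is a *customer* if, for each entry of his row of $\Re$, at least two other players have a corresponding entry that is no larger. We denote by $\mathcal C_k$ the class of elementary situations with exactly $k$ essential players whose fan is a customer.

Each column of $\Re$ disqualifies at most two players, so all but at most $6T$ players are customers.

## 4 Overlap point

Fix an elementary situation. For nonempty $K\subseteq V$ and $\theta\ge0$, let
$$
n_K(\theta)=|\{l\in K:m_l>\theta\}|,\qquad L_K(\theta)=\theta+\sum_{l\in K}(m_l-\theta)^+ .
$$
Let $\tau_K$ be the least $\theta\ge0$ with $L_K(\theta)\le g(K)$. It exists and is at most $\max_{l\in K}m_l$, because at that value $L_K(\theta)=\theta\le g(K)$. Define
$$
u_K(\theta)=\begin{cases}n_K(\theta)&\text{if }\theta<\tau_K,\\ 1&\text{otherwise.}\end{cases}
$$
This is always a positive integer. The *overlap royalties* $\rho$ and the *serial royalties* $\sigma$ are
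$$
\rho^K_i=\int_0^{m_i}\frac{d\theta}{u_K(\theta)}\quad(i\in K),\qquad \rho_i=\min_{K\ni i}\rho^K_i,\qquad \sigma_i=\int_0^{m_i}\frac{d\theta}{n_V(\theta)} .
$$

The vector $\rho^K$ is O'Neill's minimal overlap division of $\min\{m_K,g(K)\}$ among the claims $m_l$, $l\in K$. Layers below $\tau_K$ are shared, and higher layers are paid in full. The vector $\sigma$ follows the serial rule of Arin and Feltkamp (2012), except that the fan takes no share.

**Lemma 4.1.** *For every nonempty $K\subseteq V$,*
$$
\sum_{i\in K}\rho^K_i=\min\{m_K,g(K)\},\qquad \int_0^\infty (u_K(\theta)-1)\,d\theta=(m_K-g(K))^+. \tag{1}
$$
*Moreover $\sigma\le\rho$, both vectors belong to $P$, and $\sigma_V=\max_l m_l$. If $k\ge1$, then $\sigma_i\ge m_i/k$ for all $i\in V$.*

**Proof.** The function $L_K$ is continuous and $L_K(0)=m_K$, so $L_K(\tau_K)=\min\{m_K,g(K)\}$. Now
$$
\sum_{i\in K}\rho_i^K=\int_0^\infty\frac{n_K}{u_K}=\tau_K+\int_{\tau_K}^\infty n_K=L_K(\tau_K),
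\qquad \int_0^{\tau_K}(n_K-1)=L_K(0)-L_K(\tau_K).
$$
This proves (1). It also gives $\rho_K\le\sum_{i\in K}\rho^K_i\le g(K)$, so $\rho\in P$.

For $i\in K$ and $\theta<m_i$ we have $u_K(\theta)\le n_V(\theta)\le k$. Hence $m_i/k\le\sigma_i\le\rho_i$, and $\sigma\in P$. Finally, $\sigma_V$ is the length of the interval on which $n_V>0$. ∎

**Definition 4.2 (Overlap point).** Given any PI-situation, consider for each $j$ and $t$ the elementary situation with the same costs and with $d^j_t=1$. Let $r^{jt}$ be its vector $\rho$ if $j$ is a customer, and its vector $\sigma$ otherwise. The *Overlap point* is
$$
\psi_i=o_i+\sum_{t}\Big(d^i_t\,r^{it}_{N\setminus\{i\}}-\sum_{j\ne i}d^j_t\,r^{jt}_i\Big).
$$
The *serial point* is defined in the same way, using $\sigma$ for every fan.

**Example 4.3.** In Example 3.2, player 3 is a customer, $m=(4,2)$ and $g(\{1,2\})=5$. Thus $\tau_{\{1,2\}}=1$, $\rho=(\frac72,\frac32)$ and $\sigma=(3,1)$. The Overlap point is $(-\frac72,-\frac32,5)$. The concealment considered there would reduce the royalty of player 1 from $\frac72$ to 2.

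**Proposition 4.4.** *The Overlap point and the serial point are core-allocations. If $|\mathcal E^t|\le1$ for all $t$, both equal the Omega point.*

**Proof.** By Lemmas 3.3 and 4.1, each is a combination, with weights $d^j_t$, of core-allocations of the games $c^{jt}$. If $|\mathcal E^t|\le1$ and $d^j_t>0$, at most one $m_i$ is positive. Then $\rho=\sigma=m$, which is the transfer defining $\omega$. ∎

The next result holds for all PI-situations and all players.

**Theorem 4.5.** *The Overlap point and the serial point are concealment-proof.*

**Proof.** Both are linear in $D$, so it suffices to treat an elementary situation. Primes denote values after the concealment. We distinguish two cases.

*A player $i\in V$ conceals.* Let $\delta=y'(N)-y(N)\ge0$. Coalitions without $i$ keep their costs, and no cost falls. Therefore
$$
m'_i=m_i-\delta,\qquad m'_l\ge m_l-\delta\quad(l\in V),\qquad g'(K)=g(K)-\delta\quad(K\ni i).
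$$
Fix $K\ni i$. For all $\theta\ge0$ we get $n'_K(\theta)\ge n_K(\theta+\delta)$ and $L'_K(\theta)\ge L_K(\theta+\delta)-\delta$. Taking $\theta=\tau'_K$ gives $L_K(\tau'_K+\delta)\le g(K)$, so $\tau_K\le\tau'_K+\delta$.

It follows that $u'_K(\theta)\ge u_K(\theta+\delta)$. Indeed, either the right side is 1, or $\theta+\delta<\tau_K$. In the latter case $\theta<\tau_K'$, and the inequality for $n_K$ applies. Hence
$$
\int_0^{m_i-\delta}\frac{d\theta}{u'_K(\theta)}\le\int_\delta^{m_i}\frac{d\theta}{u_K(\theta)}\le\rho^K_i .
$$
Minimizing over $K$ gives $\rho'_i\le\rho_i$. The same computation with $n_V$ gives $\sigma'_i\le\sigma_i$.

Raising the costs of $i$ cannot turn $j$ into a customer. If $j$ ceases to be one, the new royalty is $\sigma'_i\le\sigma_i\le\rho_i$. So the royalty of $i$ never rises.

*The fan conceals.* Under serial royalties he pays
$$
y(N)+\sigma_V=\max\big(\{y(N)\}\cup\{y(N\setminus\{l\}):l\in V\}\big),
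$$
which is nondecreasing in his costs. This settles the serial point. Since $\sigma'\le\rho'$, it also settles the Overlap point when $j$ is not initially a customer.

If $j$ is a customer, he remains one. Every minimum cost over $N$, or over $N\setminus\{l\}$, is attained by a player other than $j$. Thus $y(N)$ and $m$ are unchanged. Since $g'\ge g$, we obtain $\tau'_K\le\tau_K$, then $u'_K\le u_K$, and finally $\rho'\ge\rho$. His payment does not fall. ∎

We now bound the total compensation.

**Theorem 4.6.** *For every $k\ge1$, the Overlap point guarantees $\gamma_k$ on $\mathcal C_k$. Both points guarantee $1/k$ on all elementary situations with $k$ essential players.*

**Proof.** The second claim follows from Lemma 4.1, since $M\le m_V$.

For the first, let $\Delta=\max_K\,(m_K-g(K))\ge0$. Every $r\in P$ satisfies $r_V\le g(K)+m_{V\setminus K}$ for all $K$. Hence $M\le m_V-\Delta$.

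Put $\beta=\lfloor(k+1)^2/4\rfloor$. Every positive integer $u$ satisfies $u(k+1-u)\le\beta$, that is,
$$
\frac1u\ge\frac{k-(u-1)}{\beta}.
$$
Apply this to $u=u_K(\theta)$ and integrate over $[0,m_i]$. By (1), $\rho^K_i\ge(km_i-\Delta)/\beta$ for every $K\ni i$, so the same bound holds for $\rho_i$. Summing over the $k$ essential players,
$$
\rho_V\ge\frac{k\,(m_V-\Delta)}{\beta}\ge\gamma_kM. \qquad ∎
$$

## 5 Limits to compensation

Our bounds use *two-stage situations* on $N=V\cup\{0\}$. A *step* is the passage from one period to the next. There are $a\ge1$ first-stage steps followed by $a'$ second-stage steps, so $T=a+a'+1$. The data are as follows.

- The only demand is one unit of player 0 in period $T$.
- Every player produces at cost 0 in period 1, at cost 1 in period $a+1$, and at cost $T$ otherwise.
- Backlogging costs are 1. Holding costs are 1 unless a lower value is specified.

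A set of players *owns* a step if its members have holding cost 0 on it and all other players have cost 1. Let $h_{\rm I}(S)$ and $h_{\rm II}(S)$ be the sums of $h^S_e$ over the two stages. Then
$$
y(S)=\min\{1,h_{\rm I}(S)\}+h_{\rm II}(S). \tag{2}
$$
If $|V|\ge2$ and all holding costs of player 0 equal 1, he is a customer.

**Lemma 5.1.** *Consider a two-stage situation with $h_{\rm II}(N)=0$, and let $I\subseteq V$. Suppose that $h_{\rm I}(N\setminus\{v\})\ge1$ for all $v\in I$, and that each pair in $I$ owns a second-stage step. Then $M\ge(1-y(N))\,|I|$.*

**Proof.** If $|K\cap I|=\ell\ge1$, then (2) gives
$$
g(K)\ge1-y(N)+\tbinom\ell2\ge(1-y(N))\,\ell .
$$
So $P$ contains the vector that equals $1-y(N)$ on $I$ and zero elsewhere. ∎

A rule that pays too much rewards concealment that is costly to the group.

**Proposition 5.2.** *Let $q,s\ge2$ be integers, $k=q+s-1$ and $0<\varepsilon<1$. Suppose that a stable rule guarantees*
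$$
\gamma>\frac1q+\frac{q-1}{qs(1-\varepsilon)}
$$
*on $\mathcal C_k$. Then, in some elementary situation with $c(N\setminus\mathcal E)-c(N)=1$, an essential player strictly gains by a concealment that raises $c(N)$ by $\varepsilon$.*

**Proof.** Let $V$ consist of $s$ rows of $q$ players. Each pair within a row owns one second-stage step. There is one first-stage step for each player of $V$, and each such player has one of two types:

- A *weak* player has cost $\varepsilon/q$ on his own first-stage step.
- A *strong* player has cost 0 on all $q$ first-stage steps of his row.

Passing from strong to weak is a concealment. Let $r(X)$ be the royalties chosen by the rule when $X$ is the set of strong players.

First suppose that the strong players form a set $O$ with one player in every row. Then $y(N)=0$, $\mathcal E=O$ and $g(O)=1$. Therefore
$$
r_O(O)\le1. \tag{3}
$$

Next suppose that they form a set $J$ with one player in every row except a row $R$, which has none. Then $y(N)=\varepsilon$ and $\mathcal E=R\cup J$, so the situation belongs to $\mathcal C_k$. Lemma 5.1 gives $M\ge q(1-\varepsilon)$.

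For each $v\in R$, stability gives $r_J(J)+r_v(J)\le g(J\cup\{v\})=1-\varepsilon$. Inessential players receive nothing. Averaging over $v$, we obtain
$$
\gamma q(1-\varepsilon)\le r_J(J)+r_R(J)\le1-\varepsilon+\Big(1-\frac1q\Big)r_R(J). \tag{4}
$$

If the conclusion fails, then $r_v(J)\le r_v(J\cup\{v\})$ for all such $J$ and all $v\in R$. The map $(J,v)\mapsto(J\cup\{v\},v)$ is a bijection onto the pairs $(O,v)$ with $v\in O$. By (3),
$$
\sum_J r_R(J)\le\sum_O r_O(O)\le q^s .
$$
There are $sq^{s-1}$ sets $J$, so one of them has $r_R(J)\le q/s$. For that set, (4) contradicts the assumption on $\gamma$. ∎

We arrive at the main result.

**Theorem 5.3.** *For every $k\ge1$, the largest fraction that a stable concealment-proof rule can guarantee on $\mathcal C_k$ is $\gamma_k$. The Overlap point attains it for all $k$ simultaneously.*

**Proof.** Section 4 shows that $\gamma_k$ is attained. For $k\le2$ we have $\gamma_k=1$, which no stable rule exceeds.

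For $k\ge3$, take $q=\lfloor(k+1)/2\rfloor$ and $s=\lceil(k+1)/2\rceil$ in Proposition 5.2. As $\varepsilon\to0$, the threshold tends to $k/(qs)=\gamma_k$. ∎

The choice $q=2$, $s=k-1$ shows what full compensation costs. For $k\ge3$, a stable rule that always pays $M$ on $\mathcal C_k$ sometimes rewards a concealment that destroys a fraction $\varepsilon$ of the saving due to the essential players. This holds for every $\varepsilon\in(0,\frac{k-2}{k-1})$.

### 5.1 Dependence on the number of players

Most players in Proposition 5.2 are inessential. One might therefore hope for a much better guarantee in terms of $n$. The next theorem rules this out.

**Theorem 5.4.** *On elementary situations with $n\ge3$ players whose fan is a customer, the Overlap point guarantees $4(n-1)/n^2$. With an unrestricted horizon, no stable concealment-proof rule guarantees more than $2^{O(\sqrt{\log n})}/n$ on that class.*

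A rule may depend on every detail of $\Re$, so we first average those details away. Fix $V$ with $|V|=n-1$. A *pattern* $(G,E)$ consists of a graph $G$ on $V$ with at least one edge, and a set $E\subseteq V$. We write $(G,E)\to_i(G^+,E^+)$ if the following hold:

- $i\in E^+\subseteq E$;
- every edge of $G^+$ is an edge of $G$;
- a set containing $i$ is independent in $G$ if and only if it is independent in $G^+$.

**Lemma 5.5.** *Suppose that a stable concealment-proof rule guarantees $\gamma\ge0$ on the class in Theorem 5.4. Then there are vectors $\bar r(G,E)\in[0,1]^V$, one for each pattern, such that:*

*(a) $\bar r$ vanishes outside $E$, and $\bar r_K\le1$ for every independent set $K$;*

*(b) $\bar r_V\ge\gamma|I|$ for every clique $I\subseteq E$;*

*(c) $\bar r_i(G,E)\le\bar r_i(G^+,E^+)$ whenever $(G,E)\to_i(G^+,E^+)$;*

*(d) $\bar r$ commutes with permutations of $V$.*

**Proof.** Given a pattern, let $\mathcal U_1$ consist of the singletons of $E$ and all subsets of $V$ with at least two elements. Let $\mathcal U_2$ consist of the sets that are not independent. Both families contain $V$ and are closed under supersets.

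Fix a positive integer $w$. For each of these two families $\mathcal U$, independently, draw a list of length $(2w)^n$ as follows. Include each $C\in\mathcal U\setminus\{V\}$ with an independent multiplicity, uniform on $\{1,\dots,w^{|C|}\}$. Fill the remaining places with $V$, and order the list uniformly at random.

Let the entries of the two lists own the steps of the two stages. Then $y(N)=0$ and
$$
g(K)=\min\{1,a_1(K)\}+a_2(K),
$$
where $a_\nu(K)$ counts the entries of list $\nu$ contained in $K$. Let $r^w(G,E)$ be the expected royalties. They lie in $[0,1]^V$ and satisfy (a) by Lemma 3.3. They satisfy (b) by Lemma 5.1.

Now let $(G,E)\to_i(G^+,E^+)$. For either family, $\mathcal U^+\subseteq\mathcal U$, and the two have the same members containing $i$. Replace every entry $C\notin\mathcal U^+$ by $C\cup\{i\}$, which belongs to $\mathcal U^+$. This only lowers costs of player $i$, so it does not lower his royalty.

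Condition on the multiplicities of the sets in $\mathcal U\setminus\mathcal U^+$. The replacement shifts the multiplicity of each $C\in\mathcal U^+\setminus\{V\}$ by a constant of at most $w^{|C|-1}$. This changes its law by at most $1/w$ in total variation. The order of the list remains uniformly random. Thus the modified pair of lists is within $2^n/w$, in total variation, of the pair drawn for $(G^+,E^+)$. It follows that
$$
r^w_i(G,E)\le r^w_i(G^+,E^+)+2^n/w .
$$

There are finitely many patterns, so $r^w$ converges along a subsequence as $w\to\infty$. The limit $r$ satisfies (a)–(c). Define $\bar r_v(G,E)$ as the average of $r_{\pi v}(\pi G,\pi E)$ over all permutations $\pi$ of $V$. This preserves (a)–(c) and gives (d). ∎

**Proof of Theorem 5.4.** The first claim follows from Theorem 4.6, since $\gamma_k\ge4k/(k+1)^2\ge4(n-1)/n^2$ for $1\le k\le n-1$.

For the second, let $n$ be large. Let $\lambda\ge4$ be the largest integer with $\lambda^24^\lambda2^{\lambda^2}\le n$, and put $s=2^{\lambda^2}$. Let $\mathbb F$ be the field with $2^\lambda$ elements, and choose $X\subseteq\mathbb F$ with $|X|=\lambda^2$. There are $s$ polynomials $f$ over $\mathbb F$ of degree less than $\lambda$. Write $Z(f)=\{x\in X:f(x)=0\}$, so that $|Z(f)|\le\lambda-1$ when $f\ne0$.

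*The pattern.* Let $E$ be the set of pairs $(f,e)$ with $e:Z(f)\to\{+,-\}$. Join $(f,e)$ and $(f',e')$ if $e$ and $e'$ disagree at some point of $Z(f)\cap Z(f')$. The pairs with $f=0$ form a clique $I$ of size $s$.

Put $B=|E|-s\le2^{\lambda-1}s$, and add the following vertices outside $E$.

- For each $x\in X$ and $z\in\mathbb F\setminus\{0\}$, add a block $U_{x,z}$ of $B$ vertices, each joined to all $(f,e)$ with $f(x)=z$.
- Add $(\lambda^2-1)B$ *reserve* vertices, each joined to all of $E$.

This uses $s+\lambda^22^\lambda B<n$ vertices. Add isolated vertices to reach $n-1$, and call the graph $G$.

*The royalties of $I$.* Fix $i=(0,e)\in I$. The vertices $(f,e|_{Z(f)})$, one for each $f$, form an independent set $O_i$ of size $s$ that contains $i$. The neighbors of $i$ are the $B$ vertices of $E\setminus O_i$ and the reserve vertices.

Partition these $\lambda^2B$ neighbors into blocks $U_{x,0}$, $x\in X$, each of size $B$. To do so, place every vertex of $E\setminus O_i$ at a point $x$ where it disagrees with $e$, and complete the blocks with reserve vertices.

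Let the only edges of $G^+$ join $(f,e|_{Z(f)})$ to the vertices of $U_{x,f(x)}$, for all $f$ and $x$. These are edges of $G$. For $f(x)\neq0$ this holds by definition, and for $f(x)=0$ it holds by the choice of $U_{x,0}$. The vertex $i$ has the same neighbors in both graphs, and the two graphs agree on its non-neighbors. Therefore $(G,E)\to_i(G^+,O_i)$.

For any polynomial $f_0$ of degree less than $\lambda$, map $f$ to $f+f_0$ on $O_i$, and map each $U_{x,z}$ bijectively onto $U_{x,z+f_0(x)}$. This gives an automorphism of $(G^+,O_i)$, and these automorphisms act transitively on $O_i$. By (a) and (d), $\bar r_i(G^+,O_i)\le1/s$. Applying (c) to each $i\in I$ gives $\bar r_I(G,E)\le1$.

*The remaining royalties.* Each vertex of $E\setminus I$ lies in at least $2^{1-\lambda}s$ of the $s$ independent sets $O_i$. Summing (a) over these sets gives $\bar r_{E\setminus I}(G,E)\le2^{\lambda-1}$.

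Now (b) yields $\gamma s\le1+2^{\lambda-1}\le2^\lambda$. The maximality of $\lambda$ gives $n<(\lambda+1)^22^{4\lambda+3}s$. Hence
$$
\gamma<\frac{(\lambda+1)^2\,2^{5\lambda+3}}{n},\qquad\text{where }\lambda\le\sqrt{\log_2n}. \qquad ∎
$$

## 6 Arbitrary fans and population monotonicity

The Overlap point charges serial royalties to fans who are not customers. We show that no rule improves on their worst-case guarantee. The same guarantee is optimal if the allocation must be reached through a PMAS, as the Owen point is.

**Proposition 6.1.** *The serial point is reached through a PMAS.*

**Proof.** By linearity, it suffices to treat an elementary situation. Coalitions without the fan $j$ are assigned the zero vector. In a coalition $S\ni j$, put $\theta_S=y(S)-y(N)$ and give each $i\in V$ the royalty
$$
\int_{\min\{\theta_S,\,m_i\}}^{m_i}\frac{d\theta}{n_V(\theta)} .
$$
This vanishes if $i\notin S$, because then $\theta_S\ge m_i$. It is nonnegative, nondecreasing in $S$, and equal to $\sigma_i$ at $S=N$. The fan pays
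$$
y(S)+(\sigma_V-\theta_S)^+=\max\{y(S),\,y(N)+\sigma_V\},
$$
which is nonincreasing in $S$. ∎

**Theorem 6.2.** *For every $k\ge1$, the best guarantee is exactly $1/k$ in each of the following settings:*

*(i) stable concealment-proof rules, on all elementary situations with $k$ essential players;*

*(ii) rules that are always reached through a PMAS, on $\mathcal C_k$.*

**Proof.** The serial point attains $1/k$ in both settings, and the Overlap point does so in (i). The upper bounds are trivial for $k=1$, so let $k\ge2$.

Take a set $I$ of $k$ players. Each of them owns a first-stage step, and each pair in $I$ owns a second-stage step. Add one further first-stage step, whose owners are specified below. In both cases $y(N)=0$ and $\mathcal E=I$, and Lemma 5.1 gives $M\ge k$. It remains to prove $r_V\le1$.

(i) Let $V=I$, and let player 0 own the further step. If he raises its cost to 1, then $y'(N)=y'(N\setminus\{v\})=1$ for all $v\in I$. By Lemma 3.3 he then pays exactly 1. Concealment-proofness gives $r_V\le1$.

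(ii) Let a pair of new players own the further step, so that player 0 is a customer. For $S=I\cup\{0\}$ we have $y(S)=y(S\setminus\{v\})=1$ for all $v\in I$. Lemma 3.3, applied to the subgame, gives $x^S_0=1$ in every PMAS. Hence $r_V=x^N_0\le1$. ∎

## 7 Concluding remarks

The Omega point can make it profitable to withhold technology. The Overlap point removes that incentive, stays in the core, and retains the Omega transfers in every period with a single essential player. For each $k$, its guarantee per unit of demand is the best possible, both for customers and for arbitrary fans.

Three questions remain open. First, the core of a sum of elementary games can be larger than the sum of their cores, and we have not determined the optimal guarantee against the whole core for general demands. Second, the overlap royalties minimize over exponentially many coalitions, and we do not know whether a concealment-proof stable rule can attain $\gamma_k$ in polynomial time. Third, Theorem 5.4 leaves a factor $2^{O(\sqrt{\log n})}$ undetermined, and its proof uses very long horizons.
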